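# A Short Proof That Implicit Regularization of SGD Reduces Shortcut Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirzaie et al. (2026) showed that, in the four-point model of spurious correlations, the implicit regularizer of stochastic gradient descent (SGD) with small batches lowers the weight on the spurious feature. We give a short, self-contained proof of their theorem from an algebraic identity, the mean value theorem and Hoeffding's inequality. The proof needs no approximate formula for a minimizer and no series expansion. It also yields a stronger statement: the estimate is two-sided, has absolute constants and no remainder, and holds for an explicit range of learning rates. The same calculation covers gradient descent (GD), where it corrects the published size of the effect.

## 1 Introduction

A classifier can lower its training loss by using a *shortcut*, a feature that agrees with the label on most training examples but fails on a minority (Geirhos et al., 2020). This can happen even when another feature determines the label, because the shortcut enlarges the margin of the majority (Nagarajan et al., 2021; Puli et al., 2023).

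Mirzaie et al. (2026) showed how the learning rate $\epsilon$ and the batch size $b$ enter this picture. Their main theorem (Theorem 3.2 there) says that the implicit regularizer of SGD pulls the shortcut weight down by an amount proportional to $\epsilon/b$. Their proof approximates the unregularized minimizer from its KKT system, develops a perturbation formula for constrained programs, and evaluates that formula by inverting and projecting a Hessian. We show that all three steps can be avoided.

### 1.1 Four-Point Data Generating Model

**Definition 1.1** (Four-Point Data Model). Fix $\rho\in(0,1)$ and $B>1$. Draw $y$ uniformly from $\{-1,1\}$. Set $z=-y$ with probability $\rho$, and $z=y$ otherwise. The input is $\boldsymbol X=[y,Bz]$.

Take $n=mb$ independent samples and split them, independently of their values, into $m$ batches of size $b$. For $\boldsymbol w=[w_y,w_z]$, let $C(\boldsymbol w)$ be the average of $e^{-y_i\boldsymbol w^\top\boldsymbol X_i}$ over all samples, and let $\widehat C_k(\boldsymbol w)$ be the average over batch $k$. The modified losses of GD (Barrett & Dherin, 2021) and SGD (Smith et al., 2021) are

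$$
C_{\rm GD}=C+\frac\epsilon4\|\nabla C\|^2,\qquad
C_{\rm SGD}=C+\frac{\epsilon}{4m}\sum_{k=1}^m\|\nabla\widehat C_k\|^2 .
$$

As in Mirzaie et al. (2026, Figure 1 and Appendix A), the *solutions* $\boldsymbol w^*$, $\boldsymbol w^*_{\rm GD}$ and $\boldsymbol w^*_{\rm SGD}$ of gradient flow, GD and SGD are minimizers of $C$, $C_{\rm GD}$ and $C_{\rm SGD}$ on the disc $\|\boldsymbol w\|_2\le1$. Our results hold for every choice of minimizers.

### 1.2 Our Contribution

- We prove the SGD theorem by one-variable calculus (Theorem 3.2). The proof removes the remainder $\mathcal O(\epsilon^2+B^{-1})$ and the restriction $\rho>1/100$, and gives a matching lower bound.
- The same proof shows that GD raises the shortcut weight (Theorem 3.1). The increase decays like $1/B$, so the original GD statement needs a correction (Remark A.3).

## 2 The Core Idea: An Exact Form of the Modified Loss

Write $\boldsymbol w=(u,t)$, so that $t$ is the shortcut weight. Let $\rho_k$ be the fraction of batch $k$ with $z\ne y$, and put

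$$
p=\frac1m\sum_k\rho_k,\qquad q=1-p,\qquad V=\frac1m\sum_k(\rho_k-p)^2 .
$$

Then $C=e^{-u}g(t)$, where $g(t)=pe^{Bt}+qe^{-Bt}$. Since $g'^2=B^2(g^2-4pq)$,

$$
\|\nabla C\|^2=e^{-2u}(g^2+g'^2)=(1+B^2)C^2-4B^2pq\,e^{-2u}. \tag{1}
$$

Also $\widehat C_k=C+2(\rho_k-p)e^{-u}\sinh Bt$. When we average the squared gradients over $k$, the cross terms cancel, leaving

$$
C_{\rm SGD}=C_{\rm GD}+\epsilon Ve^{-2u}H(t),\qquad H(t)=\sinh^2Bt+B^2\cosh^2Bt. \tag{2}
$$

Thus both modified losses have the form

$$
F=C_{\rm GD}+\epsilon ve^{-2u}H(t)
=\Big[C+\frac\epsilon4(1+B^2)C^2\Big]+\epsilon e^{-2u}\big(vH(t)-B^2pq\big), \tag{3}
$$

with $v=0$ for GD and $v=V$ for SGD.

The bracket is an increasing function of $C$, so it has the same minimizer as $C$. Only the last term can move the solution. Along the unit circle, its negative part pushes $t$ up and its variance part pushes $t$ down. The mean value theorem converts these two forces into a displacement.

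## 3 Main Results

Put $\sigma=\sqrt{\rho(1-\rho)}$ and $L=\log\frac{1-\rho}{\rho}$. We assume throughout that

$$
0<\rho<\tfrac13,\qquad B>1,\qquad B\ge\tfrac32L,\qquad 0<\epsilon\le\sigma/B^2,\qquad 0<\zeta<1 .
$$

In the following statements, $K\ge1$ is an absolute constant.

**Theorem 3.1** (Gradient Descent). *If $n\ge8\sigma^{-4}\log(2/\zeta)$, then with probability at least $1-\zeta$,*

$$
\frac{\epsilon\sigma L}{KB}\le w^*_{z,\rm GD}-w_z^*\le\frac{K\epsilon\sigma L}{B}.
$$

Mini-batching adds a term of the opposite sign.

**Theorem 3.2** (Stochastic Gradient Descent). *If $n\ge8b^3\sigma^{-4}\log(2/\zeta)$, then with probability at least $1-\zeta$,*

$$
w^*_{z,\rm SGD}-w_z^*=\alpha\,\frac{\epsilon\sigma L}{B}-\beta\,\frac{B\epsilon}{b\,\sigma}
\qquad\text{for some }\alpha,\beta\in[1/K,K]. \tag{4}
$$

*In particular, with $C_1=K$ and $C_2=1/K$,*

$$
w^*_{z,\rm SGD}-w_z^*\le C_1\,\epsilon\sqrt{\rho(1-\rho)}-\frac{C_2\,B\epsilon}{b\sqrt{\rho(1-\rho)}}. \tag{5}
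$$

This contains Theorem 3.2 of Mirzaie et al. (2026). That theorem asserts (5) for sufficiently small $\epsilon$, with $C_1,C_2=\widetilde\Theta(1)$ and an added $\mathcal O(\epsilon^2+B^{-1})$ on the right. It assumes our conditions on $\rho$, $B$ and $n$, together with $\rho>1/100$ and a second lower bound on $n$.

Because (4) is two-sided, it locates the critical batch size up to a constant factor.

**Corollary 3.3** (Critical batch size). *Let $b_0=B^2/(\sigma^2L)$. On the event of Theorem 3.2, $w^*_{z,\rm SGD}<w_z^*$ if $b<b_0/K^2$, and $w^*_{z,\rm SGD}>w_z^*$ if $b>K^2b_0$.*

Appendix A proves all three statements.

## 4 Related Work

### 4.1 Implicit Regularization of GD and SGD

Barrett & Dherin (2021) and Smith et al. (2021) derived the modified losses by backward error analysis. The latter also split the SGD penalty into the GD penalty and a variance term.

The only earlier proof of the SGD theorem that we know is that of Mirzaie et al. (2026), and we keep several of its ingredients. Identity (2) is their equation (49), and (1) regroups their equation (33). The reference point $\Gamma$ used below appears in their Lemma A.5, and their Lemma A.7 already applies Hoeffding's inequality to squared batch deviations. We rederive everything we use. Comparing minimizers by the mean value theorem is a standard device. Our contribution is to combine it with the form (3) and a single evaluation of $F$ at $\Gamma$, which together replace their perturbation analysis.

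### 4.2 Optimization and Shortcut Learning

Nagarajan et al. (2021) and Puli et al. (2023) used closely related linear models to explain why gradient methods adopt shortcuts. Barsbey et al. (2025) documented the robustness gained from large learning rates. LaBonte & Muthukumar (2026) analyzed online SGD for two-layer networks on XOR data and showed that the shortcut is learned first.

## 5 Discussion

The effect of the batch size can be determined without computing either minimizer. It suffices to know the order of the loss and of its curvature between them. Like the original theorem, our results concern minimizers of the modified losses. That these losses describe the projected iterates is a modelling assumption of Mirzaie et al. (2026, Appendix A.1.3), and we make no further claim about the iterates.

## A Theoretical Analysis

### A.1 Preliminaries

For nonnegative quantities, $a\lesssim a'$ means that $a$ is at most an absolute constant times $a'$, and $a\asymp a'$ means $a\lesssim a'\lesssim a$. No hidden constant depends on a parameter or on the sample.

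For $0<p<1$, the convex function $g$ attains its minimum $2\sqrt{pq}$ at

$$
\Gamma=\frac1{2B}\log\frac qp .
$$

The only result we quote is Hoeffding's inequality (Hoeffding, 1963): an average of $m$ independent $[0,1]$-valued variables differs from its mean by more than $\delta>0$ with probability at most $2e^{-2m\delta^2}$.

### A.2 Basic Lemmas

**Lemma A.1** (Typical samples). *If $n\ge8b^3\sigma^{-4}\log(2/\zeta)$, then with probability at least $1-\zeta$,*

$$
pq\asymp\sigma^2,\qquad q-p\ge\tfrac19,\qquad V\asymp\sigma^2/b,\qquad 0<\Gamma\le\tfrac23. \tag{6}
$$

*Proof.* Let $\delta=\sigma^2/(2b)$, so that $2m\delta^2\ge4\log(2/\zeta)$. The variables $\rho_k$ have mean $\rho$ and average $p$. The variables $(\rho_k-\rho)^2$ have mean $2\delta$ and average $V+(p-\rho)^2$. By Hoeffding's inequality, outside an event of probability at most $4(\zeta/2)^4\le\zeta$,

$$
|p-\rho|\le\delta,\qquad \delta\le V+(p-\rho)^2\le3\delta .
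$$

Since $\delta\le\sigma^2/2\le\min\{\rho/2,1/9\}$, we get $\rho/2\le p\le\min\{3\rho/2,4/9\}$ and $\frac89\delta\le V\le3\delta$. These give the first three claims. Finally, as $e^L>2$,

$$
1<\frac qp\le\frac{1-\rho+\sigma^2/2}{\rho-\sigma^2/2}=e^L\,\frac{2+\rho}{1+\rho}\le e^{2L},
$$

so $0<\Gamma\le L/B\le2/3$. $\square$

**Lemma A.2** (Displacement). *Assume (6), and let $v\in\{0,V\}$. Let $t_0$ and $\tau$ be the second coordinates of minimizers of $C$ and $F$ on the unit disc. Then*

$$
\tau-t_0=\alpha\,\frac{\epsilon\sigma L}{B}-\beta\,\frac{\epsilon Bv}{\sigma^3}\qquad\text{for some }\alpha,\beta\asymp1 .
$$

*Proof.* **Reduction to an interval.** By the first expressions in (1) and (3), $F$ is strictly decreasing in $u$. Its minimizers therefore lie on the arc $u=\sqrt{1-t^2}$. On this arc, $e^{-u}$, $g$, $g'$ and $H$ are nonnegative and strictly increasing for $t\ge\Gamma$, so $\tau\le\Gamma$. Replacing a negative $t$ by $-t$ lowers $C$, because $q>p$, and hence lowers $F$ by (3). So $\tau\ge0$.

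The same reasoning applies to $C$. Writing $c(t)$ and $f(t)$ for $C$ and $F$ on the arc, we have

$$
t_0,\tau\in[0,\Gamma]\subset(-1,1),\qquad c'(t_0)=f'(\tau)=0 .
$$

On $[0,\Gamma]$ we have $u\asymp e^{-u}\asymp1$ and $-u'=t/u\le2/\sqrt5<0.9$.

**Curvature of the loss.** The function $c$ is a positive combination of $e^{-u\pm Bt}$. Differentiating twice multiplies these by $u^{-3}+(t/u\pm B)^2\asymp B^2$. Hence

$$
c''\asymp B^2c\quad\text{on }[0,\Gamma]. \tag{7}
$$

In particular $c$ is convex there, so $c\le c(0)=1/e$ on $[0,t_0]$. It follows that $B(q-p)/e=c'(t_0)-c'(0)\lesssim B^2t_0$, and so

$$
Bt_0\gtrsim1. \tag{8}
$$

**Size of the loss.** At $\Gamma$ we have $g\asymp\sigma$, $g'=0$ and $H\le2B^2q/p\asymp B^2/\sigma^2$. Using $v\lesssim\sigma^2$ and $\epsilon B^2\le\sigma$,

$$
\sigma\lesssim c(t_0)\le c(\tau)\le f(\tau)\le f(\Gamma)\lesssim\sigma+\epsilon\sigma^2+\epsilon B^2\lesssim\sigma .
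$$

By convexity, $c\asymp\sigma$ between $t_0$ and $\tau$. The mean value theorem and (7) now give

$$
c'(\tau)=\kappa\,(\tau-t_0),\qquad\kappa\asymp B^2\sigma. \tag{9}
$$

Moreover, $qe^{-B\tau}\le g(\tau)\lesssim\sigma$ and $e^{B\tau}\le e^{B\Gamma}\asymp1/\sigma$, so

$$
\cosh B\tau\asymp e^{B\tau}\asymp1/\sigma. \tag{10}
$$

**Stationarity.** By (3), the equation $f'(\tau)=0$ reads

$$
\Big(1+\frac\epsilon2(1+B^2)c\Big)c'
=\epsilon e^{-2u}\Big[2B^2pq\,\frac\tau u-v\Big(H'+2H\frac\tau u\Big)\Big],
$$

with all functions evaluated at $\tau$. The first factor on the left is $\asymp1$. By (10),

$$
H\asymp B^2\sigma^{-2},\qquad
H'=2B(1+B^2)\cosh^2(B\tau)\tanh B\tau\asymp B^3\sigma^{-2}\tanh B\tau .
$$

Since $\tau\lesssim\tanh\tau\le\tanh B\tau$, we also have $0\le 2H\tau/u\lesssim H'$. Substituting (9) and dividing, we obtain

$$
\tau-t_0=\alpha'\epsilon\sigma\tau-\beta'\,\frac{\epsilon Bv}{\sigma^3}\tanh B\tau,\qquad\alpha',\beta'\asymp1. \tag{11}
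$$

It remains to check that $\tanh B\tau\asymp1$ and $\tau\asymp L/B$. As $\tanh B\tau\le B\tau$ and $\epsilon B^2v\lesssim\sigma^3$, equation (11) gives $t_0\lesssim\tau$. Then $B\tau\gtrsim1$ by (8), so $\tanh B\tau\asymp1$. By (10), $e^{2B\tau}\asymp\sigma^{-2}\asymp e^L$. Thus $2B\tau$ and $L$ differ by a bounded amount, and both are $\gtrsim1$, so $B\tau\asymp L$. $\square$

### A.3 Results for the Exponential Loss

#### A.3.1 Gradient Descent

*Proof of Theorem 3.1.* Apply Lemma A.1 with $b=1$, and then Lemma A.2 with $v=0$. $\square$

**Remark A.3** (The original GD statement). Theorem 3.1 of Mirzaie et al. (2026) claims an increase of at least $A\epsilon\sigma+\mathcal O(\epsilon^2)$, with probability at least $1-\zeta$, whenever $n\ge288\log(2/\zeta)$. There $A>0$ depends only on $B$ and is said to be $\Theta(1)$. Our version changes both the constant and the sample condition, and neither can be kept as printed.

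- **The constant must decay with $B$.** Fix $\rho$, $\zeta<1/2$, and an $n$ satisfying both theorems. Their events intersect, and letting $\epsilon\to0$ in our upper bound forces $A\le KL/B$.
- **The sample size must depend on $\rho$.** For fixed $n$, the event $p=0$ has probability $(1-\rho)^n$, which tends to $1$ as $\rho\to0$. On this event, (3) makes $C_{\rm GD}$ an increasing function of $C$, so the solution does not move.

Neither point affects the validity of their SGD theorem.

#### A.3.2 Stochastic Gradient Descent

*Proof of Theorem 3.2 and Corollary 3.3.* On the event of Lemma A.1, apply Lemma A.2 with $v=V\asymp\sigma^2/b$. This gives (4), and (5) follows because $L/B\le2/3$. The right side of (4) has the sign of $b-(\beta/\alpha)b_0$, which proves the corollary. $\square$
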